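# The Limits of Fast Wasserstein Distributionally Robust Bellman Updates under Uncertain Transition Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

For $s$-rectangular Wasserstein distributionally robust MDPs with known rewards, a Bellman update takes quasi-linear time when the Wasserstein order and the ground norm have a common index $q\in\{1,2,\infty\}$. We determine how far this extends when the Wasserstein ball also covers the rewards, which may depend on the next state. Fix a rational $q\ge1$ or $q=\infty$. If rewards must stay nonnegative, an $\epsilon$-accurate update takes quasi-linear time, polylogarithmic in $1/\epsilon$, for $q\in\{1,\infty\}$. For every other $q$, including $q=2$, it is NP-hard even to decide whether the update is zero. If rewards are unrestricted, the quasi-linear bound holds for $q\in[1,2]\cup\{\infty\}$, although the subproblems can be nonconvex, and the update is NP-hard for $2<q<\infty$. One sample and one action suffice for hardness. For all hard cases we give an approximation scheme whose running time, on data of bounded magnitude, is $\epsilon^{-1/2}$ times a polynomial in the input size and $\log(1/\epsilon)$. The exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis.

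## 1 Introduction

Robust Markov decision processes (MDPs) protect a policy against errors in an estimated model (Iyengar, 2005; Nilim and El Ghaoui, 2005). Their distributionally robust version treats the model as random and guards against a set of distributions for it (Xu and Mannor, 2010). A common choice for this set is a Wasserstein ball around $N$ sampled models (Yang, 2017). Every Bellman update then becomes an optimization problem.

Yu et al. (2023) showed that this problem can be cheap. With $S$ states, $A$ actions, and the $q$-Wasserstein distance over the $L_q$ norm for $q\in\{1,2,\infty\}$, they update one state in time $NAS$ up to logarithmic factors. This is the size of the input, so it is natural to ask for which wider models the same speed is possible.

In their model, the reward $r_{sas'}$ of a transition is known and only its probability $p_{sas'}$ is ambiguous. Often both are estimated from the same observations. We therefore change one feature: each sample contains rewards as well as probabilities, and the Wasserstein ball covers both. Table 1 gives the complexity of the resulting update for every fixed rational $q\ge1$ and for $q=\infty$.

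**Table 1:** Complexity of an $\epsilon$-accurate update. "Fast" means time $\tilde O(NAS)$. "Hard" means NP-hard when $\epsilon$ is given in binary.

| Range of rewards | $q=1$ | $1<q\le2$ | $2<q<\infty$ | $q=\infty$ |
|---|---|---|---|---|
| $\mathbb R$ | fast | fast | hard | fast |
| $[0,\infty)$ or $[0,1]$ | fast | hard | hard | fast |

Thus, unless P = NP, the Euclidean result of Yu et al. (2023) has no extension to uncertain nonnegative rewards, even with polynomial time in place of quasi-linear time. The updated value cannot be approximated within any multiplicative factor either. With unrestricted rewards, the boundary moves from $q=1$ to $q=2$. The subproblem can be nonconvex on both sides of this boundary. For $1<q<2$, however, either a vertex of the simplex is optimal, or only a bounded number of next states have two competing convex regions.

We also determine the cost of additive accuracy in the hard cases. An update can be computed in time $\tilde O(NAS^{q+4}\sqrt{R/\epsilon})$, where $R$ is the magnitude of the data. Under the Strong Exponential Time Hypothesis (SETH), no smaller power of $1/\epsilon$ is possible, even at the price of a factor $2^{o(S)}$.

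Section 2 reviews earlier work and Section 3 defines the model. Section 4 reduces the update to subproblems, which Section 5 solves. Section 6 gives the lower bounds. All proofs are in Appendix A.

**Notations** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $\boldsymbol e$ for the all-ones vector and $\boldsymbol e_j$ for the $j$-th unit vector. We put $x_+=\max\{x,0\}$ and $q'=q/(q-1)$. The letter $C$ denotes a sufficiently large constant that may change between uses. All constants may depend on $q$.

## 2 Related Work

Fast updates for $s$-rectangular robust MDPs are developed by Ho et al. (2018, 2026). For Wasserstein balls around sampled kernels, Grand-Clément and Kroer (2021) give a first-order method, and Yu et al. (2023) give the nested bisection on which Section 4 is based. These papers take the rewards as known. Uncertain rewards appear in the distributionally robust models of Xu and Mannor (2010) and Yang (2017), and in the polyhedral framework of Zhong and Ye (2026). There the reward belongs to a state-action pair, so the one-step objective is linear in the uncertain parameters. With rewards attached to transitions, it is bilinear.

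Known NP-hardness results for robust MDPs use coupling between states (Mannor et al., 2012; Wiesemann et al., 2013) or a static choice of kernel (Li, 2025). For rectangular $L_q$ balls with known costs and integer $q>1$, Asadi et al. (2026) show that exact comparison of the value with a threshold is as hard as a sum-of-roots problem. Approximate updates in that model remain convex programs. Our lower bounds concern a single approximate update of a rectangular model. We know of no earlier complexity classification for the operator studied here.

Our subproblem is a separable nonconvex knapsack problem. Encoding subset sum in such problems goes back to Sahni (1974). The difficulty here is that the summands are dictated by the norm and cannot be chosen freely. The observation that at most one variable lies in a concave region is standard (see Ağralı and Geunes, 2009). Our piecewise polynomial approximation uses the subdivision idea behind analytic reparametrization (Yomdin, 2008). Our approximation scheme combines list trimming (Ibarra and Kim, 1975), a net in the style of Dudley (1974), and matrix searching (Aggarwal et al., 1987).

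## 3 Preliminaries

The MDP has states $[S]$, actions $[A]$ and discount factor $\lambda\in(0,1)$. Rewards lie in a set $\mathcal R$, which is either $\mathbb R$ or $\mathbb R_+=[0,\infty)$. Each state has its own ambiguity set. We fix a state $s$ and omit it from subscripts. Its parameters are

$$\boldsymbol\xi=(\boldsymbol p_a,\boldsymbol r_a)_{a\in[A]}\in\Xi=(\Delta_S\times\mathcal R^S)^A.$$

Let $\nu$ be the empirical distribution of samples $\hat{\boldsymbol\xi}^i=(\hat{\boldsymbol p}^i_a,\hat{\boldsymbol r}^i_a)_a\in\Xi$, $i\in[N]$. Let $W_q$ be the $q$-Wasserstein distance between distributions on $\Xi$ with ground norm $\|\cdot\|_q$. For a radius $\theta>0$, the Bellman update of $\boldsymbol v\in\mathbb R^S$ at $s$ is

$$T=[\mathfrak T(\boldsymbol v)]_s=\max_{\boldsymbol\pi\in\Delta_A}\ \inf_{\mu:\,W_q(\mu,\nu)\le\theta}\ \mathbb E_\mu\Big[\sum_a\pi_a\,\boldsymbol p_a^\top(\boldsymbol r_a+\lambda\boldsymbol v)\Big].\tag{1}$$

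Holding the rewards fixed gives the operator of Yu et al. (2023). The operator $\mathfrak T$ is monotone and satisfies $\mathfrak T(\boldsymbol v+t\boldsymbol e)=\mathfrak T(\boldsymbol v)+\lambda t\boldsymbol e$. It is therefore a contraction, and we denote its fixed point by $\boldsymbol v^\star$.

The adversary never gains by raising a reward. Hence any range $[0,r_{\max}]$ that contains the samples gives the same operator as $\mathbb R_+$. We put

$$B=\max_{i,a}\|\hat{\boldsymbol r}^i_a\|_\infty+\lambda\|\boldsymbol v\|_\infty,\qquad R=1+\theta+B,$$

and note that $-B-\theta\le T\le B$.

Throughout, $q$ is a fixed rational number in $[1,\infty)$, or $q=\infty$. Inputs are binary fractions with at most $L$ digits. The task is to compute $T$ within additive error $\epsilon\in(0,1)$. Time counts bit operations on a random access machine, and $\tilde O$ hides a polynomial in $L+\log(NAS/\epsilon)$.

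## 4 Decomposition of the Bellman Update

### 4.1 Nested search for $q\in[1,\infty)$

Since the objective in (1) is bilinear, a distribution can no longer be replaced by its mean. Duality still separates the samples and the actions. For $\alpha\ge0$, define the subproblem

$$\mathfrak D(\hat{\boldsymbol p},\hat{\boldsymbol r},\alpha)=\inf_{\boldsymbol p\in\Delta_S}\Phi(\boldsymbol p),\qquad\Phi(\boldsymbol p)=\sum_{k=1}^S\phi_k(p_k),\tag{2}$$

where

$$\phi_k(x)=|x-\hat p_k|^q+c_k(x),\qquad c_k(x)=\inf_{r\in\mathcal R}\big\{|r-\hat r_k|^q+\alpha x(r+\lambda v_k)\big\}.$$

Let $G_a(\alpha)=\frac1N\sum_i\mathfrak D(\hat{\boldsymbol p}^i_a,\hat{\boldsymbol r}^i_a,\alpha)$.

**Proposition 4.1.** *For $q<\infty$,*

$$T=\sup_{\boldsymbol\alpha\in\mathbb R_+^A\setminus\{\boldsymbol 0\}}\frac{\sum_aG_a(\alpha_a)-\theta^q}{\sum_a\alpha_a}.\tag{3}$$

Next we bound the multipliers. Put $\eta=\epsilon/4$, and let $\bar\alpha$ be the least power of two that is at least

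- $\theta^q/\eta$, if $\mathcal R=\mathbb R_+$;
- $1$, if $\mathcal R=\mathbb R$ and $q=1$;
- $q(3q'R)^{q-1}$, if $\mathcal R=\mathbb R$ and $q>1$.

**Proposition 4.2.** *Restricting (3) to $\alpha_a\le\bar\alpha$ gives a value $\bar T\in[T-\eta,T]$. Each $G_a$ is concave and $CR$-Lipschitz on $[0,\bar\alpha]$. For $\alpha\le\bar\alpha$, each $c_k$ is, on $[0,1]$, a minimum of affine functions with slopes in $[-\Lambda,\Lambda]$, where $\Lambda=CR\alpha$.*

We bisect on the value and search over each $\alpha_a$, as Yu et al. (2023) do. Our version uses only approximate values of (2), with an error that may grow in proportion to $\alpha$. This allowance is needed for the exponent $1/2$ in Section 5.3.

**Theorem 4.3.** *For $q<\infty$, the update can be computed within $\epsilon$ using $\tilde O(NA)$ evaluations of (2) and $\tilde O(NAS)$ further time. Each evaluation is at a binary fraction $\alpha\in(0,\bar\alpha]$ with $\tilde O(1)$ digits. It may have additive error $\alpha\eta'$, for some $\eta'\in(0,1)$ with $1/\eta'=\tilde O(1/\epsilon)$.*

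### 4.2 The case $q=\infty$

**Proposition 4.4.** *For $q=\infty$ and either reward range, the update can be computed within $\epsilon$ in time $\tilde O(NAS)$.*

## 5 Algorithms for the Subproblems

In this section, $\alpha$ and $\eta'$ are as in Theorem 4.3. We write $\mathfrak D$ for the value of (2) and put $\boldsymbol b=\hat{\boldsymbol r}+\lambda\boldsymbol v$.

### 5.1 1-Wasserstein ambiguity set

Let $q=1$. If $\mathcal R=\mathbb R$, then $\alpha\le1$ and $c_k(x)=\alpha b_kx$. If $\mathcal R=\mathbb R_+$, then $c_k(x)=\min\{\alpha b_kx,\ \hat r_k+\alpha\lambda v_kx\}$.

**Theorem 5.1.** *For $q=1$ and either reward range,*

$$\mathfrak D=\min_{j\in[S]}\ \min_{(u,m)}\Big\{u+m\hat p_j+\sum_{k\ne j}\min\{c_k(\hat p_k),(2+m)\hat p_k\}\Big\},\tag{4}$$

*where $u+mx$ ranges over the one or two affine functions that define $c_j$. This value can be computed in time $\tilde O(S)$.*

### 5.2 Unrestricted rewards and $1<q\le2$

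For $\mathcal R=\mathbb R$ and $q>1$, the minimizing reward is $\hat r_k-(\alpha x/q)^{1/(q-1)}$. Therefore

$$\phi_k(x)=|x-\hat p_k|^q+\alpha b_kx-\kappa x^{q'},\qquad\kappa=(q-1)(\alpha/q)^{q'}.\tag{5}$$

Call an interval $[l,u]$ a *branch* of $\phi_k$ if, for some $t\in(l,u]$, the function is strictly convex on $[l,t]$ and strictly concave on $[t,u]$. We allow $t=u$.

**Proposition 5.2.** *Let $\mathcal R=\mathbb R$ and $1<q<2$. If $\kappa\ge2q$, a vertex of $\Delta_S$ solves (2). If $\kappa<2q$, then for each $k$ the interval $[0,1]$ splits into at most two branches of $\phi_k$, and only $O(1)$ indices $k$ need two.*

For $\kappa<2q$, we can thus enumerate all selections of one branch $[l_k,u_k]$ per coordinate. Let $\Gamma=O(1+\Lambda)$ be a power of two that bounds every $|\phi_k'|$ on $[0,1]$. Fix a selection and a number $\sigma\in[-\Gamma,\Gamma]$. Let $x_k(\sigma)$ be the minimizer of $\phi_k(x)-\sigma x$ on the convex part $[l_k,t_k]$, and let $\psi_k(\sigma)$ be the minimum. Define the following functions of $\sigma$:

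$$X=\sum_kx_k,\qquad\Psi=\sigma+\sum_k\psi_k,\qquad E_j=\max_{x_j(\sigma)\le x\le u_j}\{\phi_j(x)-\sigma x\}-\psi_j,$$

$$U_0=\Psi+2\Gamma|X-1|,\qquad U_j=\Psi+E_j+2\Gamma\big[(X-1)_++(1-X+x_j-u_j)_+\big]\quad(j\in[S]).$$

**Proposition 5.3.** *Let $\mathcal R=\mathbb R$, $1<q<2$ and $\kappa<2q$. Then $\mathfrak D$ is the least of the values $\Phi(\boldsymbol e_k)$ and $U_j(\sigma)$, over all $k\in[S]$, all selections, all $0\le j\le S$ and all $|\sigma|\le\Gamma$.*

All but $O(1)$ of the functions $U_j$ differ only in the term $E_j$, which depends on a single coordinate. One lower envelope computation therefore handles them together.

**Theorem 5.4.** *For $\mathcal R=\mathbb R$ and $1<q\le2$, the value $\mathfrak D$ can be computed within $\alpha\eta'$ in time $\tilde O(S)$.*

Together with Theorem 4.3, Proposition 4.4 and Theorem 5.1, this gives the fast entries of Table 1.

**Corollary 5.4.1.** *The update can be computed within $\epsilon$ in time $\tilde O(NAS)$ if $\mathcal R=\mathbb R$ and $q\in[1,2]\cup\{\infty\}$, or if $\mathcal R=\mathbb R_+$ and $q\in\{1,\infty\}$.*

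### 5.3 An approximation scheme for $1<q<\infty$

Rounding the probabilities to a grid of mesh $h$ can cause an error of order $h$. We instead keep a list of feasible partial solutions and thin it with a grid of parabolas, which causes an error of order $h^2$.

**Theorem 5.5.** *For $1<q<\infty$ and either reward range, $\mathfrak D$ can be computed within $\alpha\eta'$ in time $\tilde O(S^{q+4}\sqrt{R/\eta'})$.*

Theorem 4.3 now gives the following bound.

**Corollary 5.5.1.** *For $1<q<\infty$ and either reward range, the update can be computed within $\epsilon$ in time $\tilde O(NAS^{q+4}\sqrt{R/\epsilon})$.*

## 6 Lower Bounds

Subset Sum asks whether some of $m$ given positive integers add up to a target $t\ge1$. It is NP-complete. Abboud et al. (2022) prove that, under SETH, for every $\zeta>0$ there is a $\delta>0$ such that it cannot be solved in time $O(t^{1-\zeta}2^{\delta m})$.

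**Theorem 6.1.** *Let $\mathcal R=\mathbb R_+$ and $1<q<\infty$, or let $\mathcal R=\mathbb R$ and $2<q<\infty$. From a Subset Sum instance one can compute, in polynomial time, an instance of (1) with*

$$N=A=1,\quad S=O(m),\quad\boldsymbol v=\boldsymbol 0,\quad\hat{\boldsymbol r}\in[0,1]^S,\quad1/S\le\theta\le1,\quad L=O(\log(2mt)),$$

*together with rational numbers $\gamma_1$ and $\epsilon_1=\Omega(m^{-6}t^{-2})$. If the Subset Sum instance is solvable, then $T\le\gamma_1$. Otherwise $T\ge\gamma_1+\epsilon_1$. For $\mathcal R=\mathbb R_+$, we have $\gamma_1=0$.*

With nonnegative rewards, the adversary can neutralize a transition by removing either its probability or its reward. We choose the sample so that these two options tie in the Lagrangian. The adversary then succeeds only if the surviving probabilities, whose sizes are prescribed, add up to one. For $q>2$, the concave term in (5) creates a similar tie without any constraint on the rewards.

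**Corollary 6.1.1.** *In the cases of Theorem 6.1, the following hold even for $N=A=1$ and $R\le3$.*

*(a) Computing $T$ within an error $\epsilon$ given in binary is NP-hard.*

*(b) For $\mathcal R=\mathbb R_+$ and $\boldsymbol v=\boldsymbol 0$, deciding whether $T=0$ is NP-hard. So is approximating $T$ within any multiplicative factor.*

*(c) Under SETH, there is no $\zeta>0$ for which $T$ can be computed within $\epsilon$ in time $2^{o(S)}\epsilon^{-1/2+\zeta}\operatorname{poly}(L)$.*

*For every fixed $\lambda$, the same lower bounds hold for computing a component of $\boldsymbol v^\star$.*

## 7 Conclusion

When the Wasserstein ball covers transition rewards, quasi-linear updates exist exactly in the cases marked fast in Table 1, unless P = NP. In the remaining cases, the best exponent of $1/\epsilon$ is $1/2$ under SETH. These lower bounds rely on reward uncertainty and do not apply to the known-reward model, whose update is convex for every $q$. We have not implemented the algorithms. The constants for $1<q<2$ are large, and we have not optimized the power of $S$ in Corollary 5.5.1.

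## A Appendix: Proofs and Algorithms

### A.1 Proofs of results in Section 4

*Proof of Proposition 4.1.* We use Wasserstein duality (Gao and Kleywegt, 2023). If $\Xi$ is closed, $\ell$ is continuous with at most linear growth, and $\theta>0$, then

$$\inf_{W_q(\mu,\nu)\le\theta}\mathbb E_\mu[\ell]=\sup_{t\ge0}\Big\{-t\theta^q+\frac1N\sum_i\inf_{\boldsymbol\xi\in\Xi}\big[\ell(\boldsymbol\xi)+t\|\boldsymbol\xi-\hat{\boldsymbol\xi}^i\|_q^q\big]\Big\}.\tag{6}$$

For fixed $\boldsymbol\pi$, the objective in (1) qualifies because the probabilities are bounded. The inner infima are nondecreasing in $t$. Restricting (6) to $t\ge t_0$ therefore loses at most $t_0\theta^q$, and in particular $t=0$ may be dropped.

For $t>0$, the expression in braces equals $t\big[\sum_aG_a(\pi_a/t)-\theta^q\big]$. Substituting $\boldsymbol\alpha=\boldsymbol\pi/t$, so that $\sum_a\alpha_a=1/t$, gives (3). □

*Proof of Proposition 4.2.* For $\mathcal R=\mathbb R_+$, take $t_0=1/\bar\alpha$ in the preceding proof. For $\mathcal R=\mathbb R$ and $q=1$, we have $G_a(\alpha)=-\infty$ whenever $\alpha>1$, as is seen by taking $\boldsymbol p=\boldsymbol e_1$.

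Let $\mathcal R=\mathbb R$, $q>1$ and $\alpha>\bar\alpha$. Then $\alpha>1$, and in (5) we have $\kappa=(\alpha/q')(\alpha/q)^{1/(q-1)}\ge3R\alpha$. Taking $\boldsymbol p=\boldsymbol e_1$ gives, for every $\gamma\ge-R$,

$$G_a(\alpha)-\alpha\gamma\le2+\alpha(B+R-3R)\le2-2\alpha<0.$$

If $-R\le\gamma<T$, some $\boldsymbol\alpha$ satisfies $\sum_a[G_a(\alpha_a)-\alpha_a\gamma]>\theta^q$. Since $G_a(0)=0$, setting its components above $\bar\alpha$ to zero preserves this inequality. Hence $\bar T=T$.

Finally, let $\alpha\le\bar\alpha$ and $x\in[0,1]$. For $\mathcal R=\mathbb R_+$, a minimizing reward in $c_k(x)$ lies in $[0,\hat r_k]$. For $\mathcal R=\mathbb R$, it is $\hat r_k$ if $q=1$ and $\hat r_k-(\alpha x/q)^{1/(q-1)}$ otherwise. So we may always restrict to $|r+\lambda v_k|\le CR$. This gives the claim on $c_k$. It also expresses $\mathfrak D$ as a minimum of affine functions of $\alpha$ with slopes in $[-CR,CR]$. □

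*Proof of Theorem 4.3.* Define

$$P_a(\gamma)=\max_{0\le\alpha\le\bar\alpha}\{G_a(\alpha)-\alpha\gamma\},\qquad f=\sum_aP_a.$$

The function $f$ is finite, convex and nonincreasing, and $f(\gamma)>\theta^q$ exactly when $\gamma<\bar T$. Thus $f(\bar T)=\theta^q$. Also $f(R)=0$, because $G_a(\alpha)\le\alpha B$. Put $\zeta=\theta^q\eta/(2R)$. Since $-R\le\bar T\le R-1$, convexity gives

$$f(\bar T-\eta)\ge\theta^q+\zeta,\qquad f(\bar T+\eta)\le\theta^q-\zeta.\tag{7}$$

*Inner search.* Fix $\gamma\in[-R,R]$. By the Lipschitz bound, there is a power of two $\alpha_0\le\bar\alpha$, with $\tilde O(1)$ digits, such that $G_a(\alpha)-\alpha\gamma\le\zeta/(2A)$ on $[0,\alpha_0]$.

On each interval $[2^k,2^{k+1}]\subseteq[\alpha_0,\bar\alpha]$, we estimate the maximum of $G_a(\alpha)-\alpha\gamma$ within $2^k\eta$. In each round, evaluate the function at the first and third quarter points, and discard the outer quarter next to the smaller estimate. By concavity, a round lowers the maximum over the remaining interval by at most the evaluation error. After $O(\log(R/\eta))$ rounds, the function varies by at most $2^k\eta/2$ on that interval. Evaluation errors $\alpha\eta'$ with $\eta'=\eta/(C\log(R/\eta))$ therefore suffice.

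Let $\tilde P_a$ be the largest of these estimates and zero. Since $2^k\eta\le\alpha\eta$ on the $k$-th interval,

$$P_a(\gamma+\eta)-\zeta/(2A)\le\tilde P_a\le P_a(\gamma-\eta).$$

*Outer search.* Compare $\sum_a\tilde P_a$ with a rational number within $\zeta/4$ of $\theta^q$. By (7), the sum is larger if $\gamma\le\bar T-2\eta$ and smaller if $\gamma\ge\bar T+2\eta$. Bisection on $[-R,R]$ thus finds $\bar T$ within $3\eta$, and so finds $T$ within $\epsilon$. Each $G_a$ is evaluated $\tilde O(1)$ times. □

*Proof of Proposition 4.4.* The constraint $W_\infty(\mu,\nu)\le\theta$ allows each sample to move anywhere within $L_\infty$ distance $\theta$. Since probabilities are nonnegative, the worst reward vector $\underline{\boldsymbol r}^i_a$ is $\hat{\boldsymbol r}^i_a-\theta\boldsymbol e$, truncated at zero if $\mathcal R=\mathbb R_+$. Hence

$$T=\max_a\frac1N\sum_i\min\big\{\boldsymbol p^\top(\underline{\boldsymbol r}^i_a+\lambda\boldsymbol v):\boldsymbol p\in\Delta_S,\ \|\boldsymbol p-\hat{\boldsymbol p}^i_a\|_\infty\le\theta\big\}.$$

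Each minimum is a continuous knapsack problem. Start from the lower bounds $(\hat p^i_{ak}-\theta)_+$, and raise coordinates toward their upper bounds in order of increasing cost until the total is one. □

### A.2 Proofs of results in Section 5

*Proof of Theorem 5.1.* The hyperplanes $p_k=\hat p_k$ cut $\Delta_S$ into polytopes, on each of which $\Phi$ is concave. Some vertex of one of them is optimal. At such a vertex, there is an index $j$ with $p_k\in\{0,\hat p_k\}$ for all $k\ne j$. Let $I$ be the set of indices $k\ne j$ with $p_k=0$, and put $z=\sum_{k\in I}\hat p_k$. Since $c_k(0)=0$, the objective equals

$$2z+c_j(\hat p_j+z)+\sum_{k\notin I\cup\{j\}}c_k(\hat p_k).$$

Every pair $(j,I)$ gives a feasible point. Once an affine piece of $c_j$ is fixed, minimization over $I$ separates, which proves (4).

The sum in (4), taken over all $k$, is piecewise linear in $m$ with at most $S$ breakpoints. After sorting them and forming prefix sums, each of the at most $2S$ candidates costs one binary search and the subtraction of term $j$. □

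*Proof of Proposition 5.2.* On $[0,1]^S$, the function $\|\boldsymbol p-\hat{\boldsymbol p}\|_q^q$ is $q$-Lipschitz in the $L_1$ norm. For $\boldsymbol p\in\Delta_S$, we have $\sum_jp_j\|\boldsymbol e_j-\boldsymbol p\|_1=2(1-\|\boldsymbol p\|_2^2)$. Since $q'>2$,

$$\sum_jp_j\Phi(\boldsymbol e_j)-\Phi(\boldsymbol p)\le2q(1-\|\boldsymbol p\|_2^2)-\kappa(1-\|\boldsymbol p\|_{q'}^{q'})\le(2q-\kappa)(1-\|\boldsymbol p\|_2^2).$$

This proves the first claim.

Now let $\kappa<2q$. The function $\phi_k$ is continuously differentiable. For $x\notin\{0,\hat p_k\}$, we have $\phi_k''(x)<0$ exactly when

$$x^{q'-2}|x-\hat p_k|^{2-q}>\frac{q(q-1)}{\kappa q'(q'-1)}.\tag{8}$$

The left side vanishes at $0$ and $\hat p_k$, is strictly log-concave between them, and increases beyond $\hat p_k$. So $\phi_k''$ is negative on at most one interval inside $(0,\hat p_k)$ and on at most one interval ending at $1$. It is positive at all but finitely many other points. This gives at most two branches, and only one if the first interval is empty.

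The right side of (8) exceeds $(q-1)/(2q'(q'-1))$. Write this constant as $\tau^{q'-2}$. The first interval is empty unless $\hat p_k>\tau$, which holds for fewer than $1/\tau$ indices. □

*Proof of Proposition 5.3.* Every $\boldsymbol z\in[0,1]^S$ is at $L_1$ distance $|\boldsymbol e^\top\boldsymbol z-1|$ from $\Delta_S$. Hence, for $|\sigma|\le\Gamma$,

$$\mathfrak D\le\sigma+\sum_k[\phi_k(z_k)-\sigma z_k]+2\Gamma|\boldsymbol e^\top\boldsymbol z-1|.$$

Taking $z_k=x_k(\sigma)$ for all $k$ gives $\mathfrak D\le U_0(\sigma)$. Changing $z_j$ to the point of $[x_j,u_j]$ nearest to $1-X+x_j$ gives $\mathfrak D\le U_j(\sigma)$.

Conversely, let $\boldsymbol p^*$ be optimal and not a vertex, so that every $p_k^*<1$. The first-order conditions give a $\sigma\in[-\Gamma,\Gamma]$ with $\phi_k'(p_k^*)\ge\sigma$ for all $k$, with equality when $p_k^*>0$. At most one coordinate lies in the interior of a strictly concave part, since otherwise a transfer of mass between two such coordinates would lower $\Phi$. Every other coordinate lies in the convex part of a branch. Select these branches. By convexity, $p_k^*=x_k(\sigma)$ for each such coordinate.

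If there is no exceptional coordinate, then $X=1$ and $U_0(\sigma)=\Phi(\boldsymbol p^*)$. Otherwise call it $j$ and select its branch. Then $p_j^*=1-X+x_j\in[x_j,u_j]$, so both penalties in $U_j$ vanish. The function $\phi_j(x)-\sigma x$ is nondecreasing on $[x_j,t_j]$. On $[t_j,u_j]$, it is concave with a stationary point at $p_j^*$. Thus $p_j^*$ attains the maximum in $E_j$, and $U_j(\sigma)=\Phi(\boldsymbol p^*)$. □

The next two proofs need some real algebraic geometry. Call a first-order formula over the reals *short* if it has $O(1)$ variables and $O(1)$ polynomials of degree $O(1)$, with integer coefficients of $\tilde O(1)$ bits. We use the following consequences of quantifier elimination and root isolation (Basu et al., 2006).

- An equivalent short quantifier-free formula can be found in time $\tilde O(1)$.
- A subset of $\mathbb R$ defined by a short formula consists of $O(1)$ points and intervals.
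- Numbers defined by short formulas can be compared exactly, and approximated to $\tilde O(1)$ bits, in time $\tilde O(1)$. If nonzero, they have magnitude between $2^{-\tilde O(1)}$ and $2^{\tilde O(1)}$.

Call a continuous function on a compact interval with dyadic endpoints *simple* if a short formula defines its graph.

**Lemma A.1.** *Let $f$ be simple, and let $\log(1/\delta)=\tilde O(1)$. In time $\tilde O(1)$ one can compute*

*(a) a division of the domain into $O(1)$ intervals, on each of which $f$ is convex or concave;*

*(b) a piecewise polynomial uniformly within $\delta$ of $f$, with $\tilde O(1)$ pieces of degree $\tilde O(1)$, whose breakpoints and coefficients are binary fractions with $\tilde O(1)$ digits.*

*Proof.* Quantifier elimination gives a nonzero squarefree polynomial $P(x,y)$ of constant degree that vanishes on the graph. Let $Z$ be the set of the $O(1)$ complex zeros of the resultant of $P$ and $\partial_yP$ with respect to $y$. It contains the zeros of the leading coefficient of $P$ in $y$. On a disc that avoids $Z$, the roots of $P(x,\cdot)$ are distinct analytic functions. By continuity, $f$ agrees with one of them on the part of its domain in that disc.

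For (a), cut the domain at the real points of $Z$ and at the boundary of $\{f''>0\}$. This set has a short definition.

For (b), consider the largest $\omega\le1$ such that $|x-x'|\le\omega$ implies $|f(x)-f(x')|\le\delta/2$. It is positive and has a short definition, so $\omega\ge2^{-\tilde O(1)}$. Bisect the domain recursively. Stop at an interval of length $w$ if $w\le\omega$, or if its center has distance at least $8w$ from $Z$. Only $O(1)$ intervals are split at each level, so $\tilde O(1)$ intervals result.

On an interval of the first kind, use a constant. On an interval of the second kind, $f$ extends analytically to the concentric disc of radius $4w$. The leading coefficient of $P$ has modulus at least $2^{-\tilde O(1)}$ there, so Cauchy's root bound gives $|f|\le M=2^{\tilde O(1)}$. By Hermite's remainder formula, interpolation at $d$ equally spaced nodes has error $O(M(2/7)^d)$. Thus $d=\tilde O(1)$ suffices. The Lebesgue constant is $2^{O(d)}$, so $\tilde O(1)$ bits suffice for the node values and the coefficients. □

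*Proof of Theorem 5.4.* For $q=2$, the objective is $(1-\kappa)\|\boldsymbol p\|_2^2$ plus an affine function. If $\kappa\ge1$, a vertex is optimal. If $\kappa<1$, the problem is a Euclidean projection onto the simplex, which takes $O(S\log S)$ operations (Wang and Carreira-Perpiñán, 2013). For any $q$, all vertex values can be found in time $\tilde O(S)$ from $\Phi(\boldsymbol e_j)=\sum_k\phi_k(0)+\phi_j(1)-\phi_j(0)$.

By Propositions 5.2 and 5.3, it remains to minimize the functions $U_j$ for each of $O(1)$ selections, when $1<q<2$ and $\kappa<2q$. If $u_j=1$, the last penalty in $U_j$ vanishes because $X\ge x_j$. The minimum over these indices is therefore

$$\Psi+2\Gamma(X-1)_++\min_{j:\,u_j=1}E_j.\tag{9}$$

Only $U_0$ and $O(1)$ other functions $U_j$ remain.

The functions $x_k,\psi_k,E_k$ are continuous. Each is defined by the data of one coordinate, and $q$ is rational, so they are simple. The sign of any difference $E_j-E_k$ changes $O(1)$ times. With ties broken by index, the lower envelope in (9) is thus a Davenport–Schinzel sequence of constant order. It has $\tilde O(S)$ pieces, and divide and conquer finds it with $\tilde O(S)$ operations that each involve $O(1)$ of the functions (Sharir and Agarwal, 1995).

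Apply Lemma A.1(b) to all $x_k,\psi_k,E_k$ with $\delta=\alpha\eta'/(C(1+\Gamma)S)$. Round the breakpoints of the envelope to within the smallest modulus $\omega$ from the proof of that lemma. This changes the envelope by $O(\delta)$. Sort all $\tilde O(S)$ breakpoints and sweep through them, maintaining the coefficients of the approximations to $X$ and $\Psi$.

Between consecutive breakpoints, each of the $O(1)$ objectives is now approximated by $P_0+2\Gamma(P_1)_++2\Gamma(P_2)_+$, with polynomials $P_i$ of degree and bit size $\tilde O(1)$. Univariate root isolation minimizes this within $\delta$ in time $\tilde O(1)$. The total error is $O((1+\Gamma)S\delta)\le\alpha\eta'$. □

*Proof of Theorem 5.5.* Put $\rho=\alpha\eta'$ and $f_k(d)=\phi_k(\hat p_k+d)$. Let $\hat{\boldsymbol p}+\boldsymbol d^*$ be optimal, and let $d_j^*$ be the largest component of $\boldsymbol d^*$.

*Step 1: Guessing a scale.* Put $\delta_0=\rho/(2S\Lambda)$. If $d_j^*\le\delta_0$, then $\Phi(\hat{\boldsymbol p})\le\mathfrak D+\Lambda\|\boldsymbol d^*\|_1\le\mathfrak D+\rho$. Otherwise, moving mass from $j$ to a coordinate with $d_k^*<0$ cannot improve the objective, which implies $q(d_j^*)^{q-1}\le2\Lambda$.

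We try every $j$ and every power of two $\delta\in[\delta_0/2,1]$ with $q\delta^{q-1}\le2\Lambda$. Each of these $\tilde O(S)$ trials produces an upper bound on $\mathfrak D$. We return the least of these bounds and $\Phi(\hat{\boldsymbol p})$. It suffices to bound the error in a correct trial, where $\delta\le d_j^*\le2\delta$.

For $k\ne j$, restrict $d_k$ to

$$D_k=[-2S\delta,2S\delta]\cap[-\hat p_k,1-\hat p_k].$$

In a correct trial, $d_k^*\in D_k$. All partial sums have magnitude at most $Y=2S^2\delta$, and the full sum $y=\sum_{k\ne j}d_k$ lies in $J=[-\min\{Y,1-\hat p_j\},Y]$.

*Step 2: The last coordinate.* On $J$, define $g(y)=f_j(-y)$ for $y\le0$ and $g(y)=f_j(0)+\Lambda y$ for $y>0$. In every trial,

$$\sum_{k\ne j}f_k(d_k)+g\Big(\sum_{k\ne j}d_k\Big)\ge\mathfrak D.\tag{10}$$

For $y\le0$, the left side is the value of a feasible point. For $y>0$, set $d_j=0$ and move positive components toward zero by a total of $y$. This restores feasibility and adds at most $\Lambda y$ to the cost. In a correct trial, equality holds at $\boldsymbol d^*$, whose sum is $y^*=-d_j^*$.

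The function $g$ is Lipschitz with constant $\Lambda+qY^{q-1}\le M:=CS^{2q-2}\Lambda$. Let $K$ be the least power of two above $CM/\delta$. We claim that, in a correct trial, some $\sigma\in[-M,M]$ satisfies

$$g(y)\le Q(y):=g(y^*)+\sigma(y-y^*)+K(y-y^*)^2\qquad(y\in J).\tag{11}$$

For $|y-y^*|\le\delta/2$, bound $c_j$ by an affine function that touches it at $\hat p_j+d_j^*$, and expand $d^q$ to second order. Its second derivative on $[\delta/2,5\delta/2]$ is $O(\delta^{q-2})=O(\Lambda/\delta)$. This defines $\sigma$ and proves (11) in that range. For the other $y$, the Lipschitz bound gives

$$g(y)-g(y^*)-\sigma(y-y^*)\le2M|y-y^*|\le(4M/\delta)(y-y^*)^2.$$

*Step 3: The lists.* Renumber so that $j=S$. Let $h$ be the largest power of two with $SKh^2\le\rho/2$. The grid $\mathcal G=h\mathbb Z\cap[-3Y-h,3Y+h]$ has size

$$n=O\big(1+Y\sqrt{SK/\rho}\big)=O\big(S^{q+3/2}\sqrt{R/\eta'}\big).$$

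A list entry $(y,w)$ records the sum and the cost of a choice of the first $k$ coordinates. One trial runs as follows.

1. Set $\mathcal L_0=\{(0,0)\}$.
2. For $k=1,\dots,S-1$ and each $m\in\mathcal G$, minimize $w+f_k(d)+2K(y+d-m)^2$ over $(y,w)\in\mathcal L_{k-1}$ and $d\in D_k$. Put the resulting pair $(y+d,w+f_k(d))$ in $\mathcal L_k$.
3. Return the minimum of $w+g(y)$ over $\mathcal L_{S-1}$.

By (10), the output is at least $\mathfrak D$. For the other direction, define

$$Q_k(y)=Q\Big(y+\sum_{k<i<S}d_i^*\Big)+\sum_{k<i<S}f_i(d_i^*),\qquad V_k=\min_{(y,w)\in\mathcal L_k}\{w+Q_k(y)\}.$$

Then $V_0=\mathfrak D$. Extend a minimizer for $V_{k-1}$ by $d_k^*$. This gives a pair $(y,w)$ with $w+Q_k(y)=V_{k-1}$. Since $|Q_k'(y)|\le M+4KY$, some $m\in\mathcal G$ satisfies $|4K(y-m)-Q_k'(y)|\le2Kh$.

Let $(y+u,w')$ be the entry stored for this $m$. Its minimality gives $w'\le w-4K(y-m)u-2Ku^2$. Therefore

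$$V_k\le w'+Q_k(y)+Q_k'(y)u+Ku^2\le V_{k-1}+2Kh|u|-Ku^2\le V_{k-1}+Kh^2.$$

By (11), the output is at most $V_{S-1}\le\mathfrak D+\rho/2$.

To control bit sizes, round each chosen $d$ within $D_k$ and round its cost upward. With $\tilde O(1)$ digits, this raises each minimum in line 2 by at most $\rho/(4S)$. The output, also rounded upward, then lies in $[\mathfrak D,\mathfrak D+\rho]$.

*Step 4: Running time.* The function $\bar f(z)=\min_{d\in D_k}\{f_k(d)+2K(d-z)^2\}$ is simple on the relevant range. Line 2 asks for the row minima of the matrix with entries $w+\bar f(m-y)$. Sort its rows by $m$ and its columns by $y$.

Consider one of the $O(1)$ intervals given by Lemma A.1(a). In each row, the columns with $m-y$ in that interval are consecutive. Split this range into $O(\log n)$ dyadic blocks of columns. A block, together with the rows that use it, forms a Monge matrix if $\bar f$ is convex on the interval. If $\bar f$ is concave, it does so after reversing the columns.

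The row minima of a Monge matrix can be found with a number of comparisons linear in its number of rows plus columns (Aggarwal et al., 1987). Each row and each column occurs in $O(\log n)$ of our submatrices, and each exact comparison takes time $\tilde O(1)$. One list therefore costs $\tilde O(n)$, and all trials together cost $\tilde O(S^2n)$. □

### A.3 Proofs of results in Section 6

For weights $w_1,\dots,w_n\ge0$ with sum $2$, put

$$\mathrm{gap}=\min_{I\subseteq[n]}\Big|\sum_{k\in I}w_k-1\Big|.$$

We first make the weights nearly equal by a standard padding argument.

**Lemma A.2.** *Fix $c\in(0,1)$ and $n_0$. A Subset Sum instance can be converted in polynomial time into positive rational weights with sum $2$, such that $n_0\le n=O(m)$ and $\max_kw_k\le(1+c)\min_kw_k$. If the instance is solvable, then $\mathrm{gap}=0$. Otherwise $\mathrm{gap}=\Omega(n^{-2}t^{-1})$.*

*Proof.* Delete the items larger than $t$, let $\Sigma$ be the remaining total, and add the item $|\Sigma-2t|$. The new list has total $\Sigma'=O(mt)$. It splits into two parts of equal sum exactly when the instance is solvable.

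Pad the list with zeros to an even length $n\ge\max\{n_0,2m+2\}$, so that any such split can be given equal cardinalities. Add $\lceil2\Sigma'/c\rceil$ to every item. Equal sums now force equal cardinalities, so the answer is unchanged. The items are integers with total $W=O(n^2t)$. Multiply them by $2/W$. A nonzero gap is then at least $1/W$. □

From now on, $N=A=1$ and $\boldsymbol v=\boldsymbol 0$. We allow $S\ge n$ and put $w_k=0$ for $k>n$. Write $T(\theta)$ for the update at radius $\theta$, and let $\chi_k(x,r)=|x-\hat p_k|^q+|r-\hat r_k|^q$.

**Lemma A.3.** *Let $\alpha,c>0$ and $\sigma\in\mathbb R$, and put $F_k(x,r)=\chi_k(x,r)+\alpha xr-\sigma x$. Suppose that each $F_k$ takes a common value $m_k$ at two points $(0,r_k^0)$ and $(w_k,r_k^1)$ of $[0,1]\times\mathcal R$, and that on this set*

$$F_k(x,r)\ge m_k+\alpha c\operatorname{dist}(x,\{0,w_k\})^2.\tag{12}$$

*Define*

$$\theta_0^q=\tfrac12\sum_k\big[\chi_k(0,r_k^0)+\chi_k(w_k,r_k^1)\big],\qquad\gamma_0=\tfrac12\sum_kw_kr_k^1.$$

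*If $\mathrm{gap}=0$, then $T(\theta_0)\le\gamma_0$. In all cases, for every $\theta$,*

$$T(\theta)\ge\gamma_0+c\,\mathrm{gap}^2/S-(\theta^q-\theta_0^q)/\alpha.\tag{13}$$

*Proof.* Suppose that $I$ has weight one. Using $(w_k,r_k^1)$ for $k\in I$ and $(0,r_k^0)$ elsewhere gives a point of $\Xi$. The complement of $I$ gives another. Their equal mixture has expected transport cost $\theta_0^q$ and expected reward $\gamma_0$.

For (13), averaging the two expressions for each $m_k$ gives $\sum_km_k=\theta_0^q+\alpha\gamma_0-\sigma$. Every $\boldsymbol p\in\Delta_S$ satisfies $\sum_k\operatorname{dist}(p_k,\{0,w_k\})\ge\mathrm{gap}$. Summing (12) and applying Cauchy–Schwarz yields

$$\sum_k\chi_k(p_k,r_k)+\alpha\boldsymbol p^\top\boldsymbol r\ge\theta_0^q+\alpha\gamma_0+\alpha c\,\mathrm{gap}^2/S.$$

Take expectations under any distribution in the ball of radius $\theta$. □

*Proof of Theorem 6.1.* Apply Lemma A.2 with a sufficiently small $c$ and a sufficiently large $n_0$, both depending only on $q$. We construct real data that satisfy Lemma A.3, and then round them.

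*Nonnegative rewards, $1<q<\infty$.* Take $S=n$. Fix $k$, and write $\omega=nw_k\in[3/2,5/2]$. Define

$$D(y)=|y-\omega+1|^q-1-q(y-\omega).$$

This function is convex and vanishes only at $\omega$. It has positive curvature there, so $D(\omega+u)\ge c_0\min\{u^2,|u|\}$ for a constant $c_0>0$. Put $\varrho=D(0)^{1/q}$. Then $\varrho=O(1)$ and $\varrho^q\ge q\omega-1\ge1/2$.

Choose a constant $C_1\ge1$ that bounds $q\varrho^{q-1}$ and $|D'(0)|$ for all such $\omega$. Let $a=4C_1(C_1+1)$, and set

$$\hat p_k=w_k-1/n,\qquad\hat r_k=\varrho/n,\qquad\alpha=an^{2-q},\qquad\sigma=qn^{1-q}.$$

Then $\hat{\boldsymbol p}\in\Delta_S$. Up to an additive constant, $n^qF_k(y/n,z/n)$ equals

$$E(y,z)=D(y)+|z-\varrho|^q-\varrho^q+ayz,$$

which vanishes at $(0,\varrho)$ and $(\omega,0)$.

For $y,z\ge0$, convexity gives $D(y)\ge\varrho^q-C_1y$ and $|z-\varrho|^q\ge\varrho^q-C_1z$. There are three cases.

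- If $ay\ge C_1$, then $E\ge D(y)$.
- If $az\ge C_1+1$, then $E\ge y$.
- Otherwise, $E-y\ge\frac12-(C_1+1)y-C_1z\ge0$.

So $E\ge\min\{y,D(y)\}$. For $0\le y\le n$, this is $\Omega(1/n)\operatorname{dist}(y,\{0,\omega\})^2$. Lemma A.3 therefore applies with $c=\Omega(1/n)$, $r_k^0=\hat r_k$ and $r_k^1=0$. In particular, $\gamma_0=0$.

*Unrestricted rewards, $2<q<\infty$.* For $\rho\in[0,1/2]$ and $y\ge0$, define

$$H(\rho)=q(1-\rho)^{q-1}-(1-\rho)^q+\rho^q,\qquad V(\rho)=(q-1)H(\rho)-(1-\rho)^q+\rho^q,$$

$$J_\rho(y)=|y-\rho|^q-\rho^q+V(\rho)y-(q-1)H(\rho)y^{q'}.$$

Direct substitution gives $J_\rho(0)=J_\rho(1)=J_\rho'(1)=0$. Also $H(0)=q-1$ and $V(0)=-H'(0)=q(q-2)>0$. Since $q>2$, the function

$$J_0(y)/y=y^{q-1}-(q-1)^2y^{1/(q-1)}+q(q-2)$$

has positive second derivative on $(0,\infty)$. It vanishes, together with its first derivative, at $1$. Hence $J_0>0$ outside $\{0,1\}$, $J_0''(1)>0$ and $J_0'(0)>0$.

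The functions $J_\rho$ and $J_\rho'$ are jointly continuous in $(\rho,y)$, and so is $J_\rho''$ near $y=1$. Moreover, $J_\rho(y)/y^q\to1$ uniformly in $\rho$ as $y\to\infty$. Consider separately neighborhoods of $0$ and $1$, large $y$, and the remaining compact set. We obtain constants $\rho_0\in(0,1/2)$ and $c_0>0$ such that

$$J_\rho(y)\ge c_0\operatorname{dist}(y,\{0,1\})^2\qquad(0\le\rho\le\rho_0,\ y\ge0).\tag{14}$$

Decreasing both constants if necessary, we may also assume that $H$, $V$ and $-H'$ are at least $c_0$ on $[0,\rho_0]$.

Take $S=2n$, $\sigma=0$ and $\alpha=q\beta$, where

$$\beta^{q'}=(q-1)\big(\min_{k\le n}w_k\big)^{q-q'}.$$

Thus $\beta=\Theta(n^{2-q})$. Since the weights are nearly equal, each $k\le n$ has a unique $\rho_k\in[0,\rho_0]$ with $H(\rho_k)w_k^{q-q'}=\beta^{q'}$. Set

$$\hat p_k=\rho_kw_k,\qquad\hat r_k=V(\rho_k)w_k^{q-1}/\alpha=\Theta(1/n).$$

By (5),

$$\min_rF_k(w_ky,r)=w_k^q\big(\rho_k^q+J_{\rho_k}(y)\big).$$

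Let $r_k^0$ and $r_k^1$ be the minimizing rewards at $y=0$ and $y=1$. Since $w_k^{q-2}=\Theta(\alpha)$, inequality (14) gives (12) with $c=\Omega(1)$.

The other $n$ coordinates hold the remaining nominal mass. For $k>n$, set

$$\hat p_k=\frac1n\Big(1-\sum_{i\le n}\rho_iw_i\Big)\in[0,1/n],\qquad\hat r_k=r_k^0=r_k^1=1.$$

For $x\in[0,1]$ and large $n$,

$$\min_rF_k(x,r)-\hat p_k^q\ge x\big(\alpha-qn^{1-q}-(q-1)\beta^{q'}\big)\ge\alpha x^2/2.$$

So (12) holds for these coordinates too.

*Rounding.* In both constructions, $\theta_0^q=\Theta(n^{1-q})$ and $\alpha=\Theta(n^{2-q})$. For large $n$, we have $\hat{\boldsymbol r}\in[0,1]^S$ and $1/S\le\theta_0\le1/2$. Choose a rational $\epsilon_1=\Theta(n^{-6}t^{-2})$ such that $c\,\mathrm{gap}^2/S\ge3\epsilon_1$ for unsolvable instances. Put $\zeta=\alpha\epsilon_1/(3q)$, which is below $1/6$ for large $n$.

Replace the sample by a dyadic point of $\Delta_S\times[0,1]^S$ within $L_q$ distance $\zeta$. Choose a dyadic radius $\theta\in[\theta_0+\zeta,\theta_0+2\zeta]$. These numbers need $O(\log(nt))$ digits and can be computed in polynomial time, using bisection for the $\rho_k$.

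By the triangle inequality, the new Wasserstein ball contains the old ball of radius $\theta_0$. It is also contained in the old ball of radius $\theta_0+3\zeta\le1$. So solvable instances have $T\le\gamma_0$. By (13), unsolvable instances have

$$T\ge\gamma_0+3\epsilon_1-3q\zeta/\alpha=\gamma_0+2\epsilon_1.$$

Take any rational $\gamma_1\in[\gamma_0,\gamma_0+\epsilon_1]$, with $\gamma_1=0$ in the nonnegative case. □

*Proof of Corollary 6.1.1.* An estimate of $T$ within $\epsilon=\epsilon_1/3$ decides the Subset Sum instance, which proves (a). For $\mathcal R=\mathbb R_+$ and $\boldsymbol v=\boldsymbol 0$, we always have $T\ge0$. Hence $T=0$ exactly for solvable instances, which proves (b).

For (c), we may assume $\zeta<1/2$. An algorithm with the stated running time would solve Subset Sum in time

$$2^{o(m)}t^{1-2\zeta}\operatorname{poly}(\log(2t))=O(2^{o(m)}t^{1-\zeta}).$$

This contradicts SETH by the theorem of Abboud et al. (2022).

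Finally, give every state the same sample and radius. Then $\mathfrak T(\boldsymbol 0)=T\boldsymbol e$, and so $\boldsymbol v^\star=T\boldsymbol e/(1-\lambda)$. All three bounds therefore transfer to $\boldsymbol v^\star$. □
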